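\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Greedy Ranking with Constraints: Sharp Thresholds for Computing Shadow Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online constrained ranking, each session is served by a maximum-weight matching of $m$ documents to $m$ slots, with weights adjusted by one shadow price per traffic constraint. Shah, Soni and Chevalier proposed greedy matching as a faster substitute. We ask which prices the greedy algorithm should be given, and whether they can be found. The usual linear programming prices can lose almost all of the reward.

Call a price vector $\rho$-good if greedy serving obtains a $\rho$ fraction of the optimal reward and of every traffic commitment. We determine the complexity of this problem for every $m$ and every $\rho$. For $\rho\le 1/m$, good prices can be found in polynomial time. For $1/m<\rho\le 1/2$ they always exist, but finding them is PPAD-complete. For $\rho>1/2$, deciding whether they exist is NP-complete. Hardness persists arbitrarily close to the reference CTR model, in which greedy matching is exact: $0.99$-good prices then exist, and $0.51$-good prices are PPAD-hard to find. On the positive side, good prices generalize from a sample, and for fixed $m$ one can efficiently approach the factor $1/2$ by rotating among logarithmically many price vectors.
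\end{abstract}

\section{Introduction}
A web portal ranks documents for a stream of user sessions. It wants high engagement, and it has also promised a number of clicks to each of $T$ partners. Shah, Soni and Chevalier \cite{SSC} handle these promises by learning dual prices $\lambda_1,\ldots,\lambda_T$ from a sampled linear program. A session with engagement matrix $C$ and click matrices $A_t$ is then ranked by a maximum-weight matching for
\[
C+\sum_{t=1}^T\lambda_tA_t .
\]
When the Hungarian algorithm is too slow, they suggest the greedy algorithm, which repeatedly takes the heaviest available document--slot pair. They observe that greedy is exact in the reference CTR model of their experiments. For general matrices they remark, without giving a bound, that its approximation factor of $1/2$ should lead to a competitive guarantee.

This leaves a question: \emph{at which prices?} The dual prices support an optimal solution only if the matching is exact, and Section~\ref{sec:example} shows that they guarantee no positive fraction of the reward under greedy serving. The prices have to be tuned to the greedy algorithm itself. Since tuning is done offline, one might expect this to be a minor matter. We show that it is not. A faster serving step turns the offline problem from a linear program into a PPAD-complete problem.

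\medskip\noindent\textbf{Comparison to related work:}
Learning dual prices from a sample goes back to \cite{DH,AWY}; see \cite{Hsu,TW} for later generalization bounds. These analyses assume that each request receives an option of maximum price-adjusted value. Price-based ranking has been developed further in \cite{TDJ,BFDJ}, with an emphasis on position-discount models.

For an approximate maximizer, the known general tools produce a \emph{mixture} of its outputs at many different price vectors. This is true of the ellipsoid arguments of \cite{CV,Jansen} and of multiplicative weights \cite{PST,CLSS}. They preserve the factor $1/2$, but do not give the single price vector that the serving rule of \cite{SSC} uses. To our knowledge, the guarantee attainable with a single vector has not been studied.

Our existence proof adapts the excess-demand argument of equilibrium theory \cite{Gale}. Our sampling argument is that of \cite{DH,AWY}, with the observation, familiar from \cite{GR}, that a parametrized greedy rule has few distinct behaviors. Our PPAD-hardness proof starts from the \textsc{Pure-Circuit} problem of Deligkas, Fearnley, Hollender and Melissourgos \cite{DFHM}. The closest hardness results we know concern pacing equilibria in auctions \cite{CKK} and the NP-hardness of tuning algorithm parameters \cite{Sharma}. Our problem differs from the first in that no equilibrium condition is imposed: any prices that deliver enough are acceptable. It differs from the second in that the hard instances are guaranteed to have a solution.

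The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Two exact thresholds:} One price vector can always secure the fraction $1/2$, and no larger fraction is guaranteed. Polynomial time secures $1/m$, and every larger fraction up to $1/2$ is PPAD-hard (Theorem~\ref{thm:main}). The fraction $1/m$ comes from the first greedy step alone. In the worst case, efficient tuning gains nothing from the other $m-1$ steps.
\item \textbf{Instability of the reference CTR model:} An arbitrarily small relative error in that model makes it PPAD-hard to exceed $1/2$, although nearly perfect prices exist (Theorem~\ref{thm:ref}).
\item \textbf{Online guarantees:} Good prices for a sample remain good for the later sessions (Theorem~\ref{thm:online}). This gives a bound of the kind anticipated in \cite{SSC}.
\item \textbf{A way around the hardness:} A rotation among $O(m^2\epsilon^{-3}\log (T+1))$ efficiently computable price vectors secures $1/2-O(\epsilon)$ (Theorem~\ref{thm:mix}).
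\end{itemize}

\noindent\textbf{Notation:}
Sessions are indexed by $k\in[n]$ and constraints by $t\in[T]$. Rows of a matrix are documents and columns are slots. We write $\mathcal B$ for the convex hull of the $m\times m$ permutation matrices, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $w'$ for a transpose. Inequalities between vectors or matrices are entrywise.

\section{Formulation}
An instance consists of nonnegative rational $m\times m$ matrices $C_k,A_{k1},\ldots,A_{kT}$ for $k\in[n]$, and commitments $b_1,\ldots,b_T>0$. We treat the reward as metric number $0$ by setting $A_{k0}=C_k$. A plan $\bP=(P_1,\ldots,P_n)\in\mathcal B^n$ delivers
\[
g_t(\bP)=\sum_{k=1}^n\langle A_{kt},P_k\rangle,\qquad t=0,\ldots,T.
\]
The benchmark is the hindsight linear program of \cite{SSC}:
\begin{equation}\label{eq:lp}
b_0:=\OPT=\max\{g_0(\bP):\ \bP\in\mathcal B^n,\ g_t(\bP)\ge b_t\ \text{for all }t\in[T]\}.
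\end{equation}
As in \cite{SSC}, instances are \emph{strictly feasible}: some plan has $g_t(\bP)>b_t$ for all $t\in[T]$. This can be checked in polynomial time. We write $b=(b_0,\ldots,b_T)$.

A price vector $\lambda\in\R^T_{\ge0}$ gives session $k$ the weights
\[
W_k(\lambda)=C_k+\sum_{t=1}^T\lambda_tA_{kt}.
\]
An order of the $m^2$ entries is \emph{valid} if their weights are nonincreasing along it. The greedy algorithm scans a valid order and accepts each entry whose row and column are still free. Let $D(\lambda)\subset\R^{T+1}$ be the convex hull of the vectors $g(\bP)$ in which every $P_k$ is a greedy output for $W_k(\lambda)$. We say that
\[
\lambda\text{ is \emph{$\rho$-good} if some }g\in D(\lambda)\text{ satisfies }g\ge\rho b .
\]
To \emph{find} a $\rho$-good vector means to output $\lambda$ together with a witness, namely a distribution on valid orders for each session.

Thus ties may be broken favorably and at random, as they are in a fractional solution of \eqref{eq:lp}. Our lower bounds hold despite this freedom, and use only $\lambda$. The online guarantee uses a fixed tie-breaking rule.

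\section{The Algorithm}
The first entry that greedy accepts is an exact maximizer, so linear programming duality applies to it. This suggests the \emph{first-entry program}
\begin{equation}\label{eq:first}
\begin{split}
\underset{X_1,\ldots,X_n\ge0}{\text{maximize}}&\qquad\sum_k\langle C_k,X_k\rangle\\
\text{subject to}&\qquad\sum_k\langle A_{kt},X_k\rangle\ge b_t/m\quad\text{for all }t\in[T],\\
&\qquad\sum_{i,j}(X_k)_{ij}=1\quad\text{for all }k\in[n].
\end{split}
\end{equation}
Its dual prices are $1/m$-good. To obtain $1/2$-good prices, we instead look for a fixed point of the adjustment that raises $\lambda_t$ when greedy delivers less than $b_t/2$, and lowers it when greedy delivers more. Lemma~\ref{lem:exist} makes this precise. Either method can be used in Step~\ref{step:price} below.

\begin{algorithm}[!ht]
\caption{Traffic-shaping with greedy serving}\label{alg}
\begin{algorithmic}[1]
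\STATE Rank the first $\epsilon n$ sessions arbitrarily and record their matrices.
\STATE Form the sample instance on these sessions, with commitments $(1-\epsilon)\epsilon b_t$.
\STATE Find a $\rho$-good price vector $\hat\lambda$ for the sample instance.\label{step:price}
\STATE Serve each later session $k$ by greedy on $W_k(\hat\lambda)$, breaking ties lexicographically.
\end{algorithmic}
\end{algorithm}

\section{An Example}\label{sec:example}
Take $m=2$, $T=1$ and $b_1=N+\frac12$. There are $N$ sessions of the first type below and one of the second:
\[
C=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad A=\begin{pmatrix}3/2&1\\0&0\end{pmatrix};
\qquad\qquad
C=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad A=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\]
Use the antidiagonal in the first $N$ sessions, and mix the two rankings equally in the last. This plan meets the commitment exactly and maximizes the weight of every session at $\lambda=1$. Hence $\OPT=N+\frac12$. The optimal dual price is unique, since it must make the last session indifferent.

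At $\lambda=1$, greedy takes the diagonal in the first $N$ sessions, so its total reward is at most $1$. At $\lambda=\frac12$, it earns $N+1$ and delivers $N$ clicks. The exact dual price therefore loses almost everything on an instance where another price is almost perfect.

\section{Theoretical Guarantees}
\begin{theorem}\label{thm:main}
Fix a list length $m\ge2$ and a rational $\rho\in(0,1]$.
\begin{enumerate}
\item If $\rho\le1/m$, a $\rho$-good price vector can be found in polynomial time.
\item If $1/m<\rho\le1/2$, a $\rho$-good price vector always exists, and finding one is PPAD-complete.
\item If $\rho>1/2$, deciding whether a $\rho$-good price vector exists is NP-complete.
\end{enumerate}
\end{theorem}

In the reference CTR model, all metrics share one position curve. We call an instance \emph{$\eta$-close} to this model if there are nonnegative vectors $w$ and $a_{kt}$ with
\[
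a_{kt}w'\le A_{kt}\le(1+\eta)\,a_{kt}w'\qquad\text{for all }k\in[n],\ t=0,\ldots,T .
\]

\begin{theorem}\label{thm:ref}
Consider instances that are $\eta$-close to the reference CTR model, for a fixed rational $\eta\ge0$.
\begin{enumerate}
\item If $\eta=0$, the dual prices of \eqref{eq:lp} are $1$-good.
\item A $1/(1+\eta)$-good price vector always exists.
\item If $\eta>0$ and $1/2<\rho\le1/(1+\eta)$, finding a $\rho$-good price vector is PPAD-hard. This holds even if $m=4$, $w=(1,1,0,0)'$, and every row of every matrix is nonincreasing. For this $w$, a $1/2$-good vector can be found in polynomial time.
\end{enumerate}
\end{theorem}
Part 1 is essentially the observation of \cite{SSC}, and is included for contrast.

For the online guarantee we make three assumptions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Assumption 1:} The sessions arrive in uniformly random order, and $n$ is known.
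\item \textbf{Assumption 2:} $\langle A_{kt},P\rangle\le1$ for all $k$, all $t\ge0$ and all permutations $P$.
\item \textbf{Assumption 3:} For every $\lambda$, at most $T$ of the matrices $W_k(\lambda)$ have two equal entries.
\end{enumerate}
The third is the usual general position assumption \cite{DH,AWY}. It holds almost surely after small independent continuous noise is added to the entries of the $C_k$. Indeed, ties in $T+1$ sessions would give $T+1$ linear equations in $T$ unknowns with independent continuous right-hand sides.

\begin{theorem}\label{thm:online}
There is an absolute constant $c$ with the following property. Let Assumptions 1--3 hold, let $\epsilon,\gamma\in(0,1/5)$ with $\epsilon n$ an integer, and suppose that
\[
B:=\min_{0\le t\le T}b_t\ \ge\ c\,\epsilon^{-3}\,T\log(mn/\gamma).
\]
With probability at least $1-\gamma$, the sample instance is strictly feasible, and for every $\rho\le 1$ and every $\rho$-good choice of $\hat\lambda$, Algorithm~\ref{alg} delivers at least $(\rho-5\epsilon)b_t$ for all $t=0,\ldots,T$.
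\end{theorem}

\begin{theorem}\label{thm:mix}
Let $\epsilon\in(0,1/6)$ be rational. In time polynomial in the input size and $1/\epsilon$, one can find $O(m^2\epsilon^{-3}\log(T+1))$ price vectors $\lambda^j$, points $g^j\in D(\lambda^j)$ and probabilities $\pi_j$ such that $\sum_j\pi_jg^j\ge(\frac12-3\epsilon)b$.
\end{theorem}

The proofs are in Section~\ref{sec:proofs}.

\medskip\noindent\textbf{Remarks}

\noindent(1) The hardness comes from a chain reaction. The first greedy choice in a session is made among entries that deliver almost the same amounts, so a tiny influence from other prices can decide it. That choice then determines which partner receives the rest of the page. Exact matching cannot behave this way, because its deliveries are subgradients of a convex function of the prices.

\noindent(2) Heavy traffic does not remove the hardness. Repeating every session $N$ times and multiplying the commitments by $N$ leaves the set of $\rho$-good vectors unchanged.

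\noindent(3) The hardness does need $T$ to grow. For fixed $m$ and $T$, the comparisons between entries divide the price space into polynomially many cells. The best $\rho$ on each cell is the value of a linear program.

\noindent(4) The standard multiplicative weights bound depends on the largest ratio $g_t(\bP)/b_t$, which can be arbitrarily large. The new point in Theorem~\ref{thm:mix} is that one extra price vector, obtained from the first-entry program, removes this dependence.

\section{Conclusion}
Greedy serving keeps its factor $1/2$ in the presence of traffic constraints, provided that the prices are tuned for it. With one price vector, the best factor that can be guaranteed in polynomial time is exactly $1/m$, unless all of PPAD is solvable in polynomial time. Two questions remain.
\begin{itemize}
\item For fixed $m$, can a number of price vectors independent of $T$ approach the factor $1/2$ in polynomial time?
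\item Near the reference CTR model we found the exact threshold for two equally visible slots. What is it for a general position curve?
\end{itemize}

\section{Proofs}\label{sec:proofs}
We repeatedly use the \emph{blocking property} of greedy: an entry that is not in the output shares a row or column with an output entry of at least the same weight. Each output entry blocks at most two entries of any other permutation. This gives the classical fact that greedy obtains at least half of the maximum weight \cite{Avis}.

A \emph{schedule} is a choice of one order of the entries for each session. Scanning these orders determines a plan, and hence a delivery vector. Given at most $T+2$ schedules with delivery vectors $g^j$, consider the following system of linear inequalities in $(\mu,\pi)$:
\begin{equation}\label{eq:system}
\begin{gathered}
\mu\ge0,\qquad\text{every order in every schedule is valid at prices }\mu,\\
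\pi\ge0,\qquad\sum_j\pi_j=1,\qquad\sum_j\pi_jg^j\ge\rho b .
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:round}
A vector $\mu$ is $\rho$-good if and only if it extends to a solution of some system \eqref{eq:system}. There is an integer $L\ge1$, polynomial in the input size, such that any system \eqref{eq:system} that can be satisfied up to additive error $2^{-L}$ has an exact solution.
\end{lemma}
\begin{proof}
The first claim is Carath\'eodory's theorem in $\R^{T+1}$. For the second, the least achievable maximum violation is the value of a linear program. The encoding length of that program is polynomial in the input size, uniformly over the schedules. So its value is either zero or larger than $2^{-L}$, for a suitable polynomial $L$.
\end{proof}

The next lemma uses a standard result \cite[Proposition 2.2]{EY}. Suppose that a map $\Phi$ from a rational box to itself is computable in polynomial time and has Lipschitz constant $2^{\mathrm{poly}}$. Then finding a point with $\|\Phi(\lambda)-\lambda\|_\infty\le\xi$, for $\xi>0$ given in binary, is in PPAD.

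\begin{lemma}\label{lem:exist}
Let $\alpha\in(0,1]$ be rational. Suppose that, in every session and at all prices, every greedy output has at least $\alpha$ times the maximum weight. Then an $\alpha$-good price vector exists, and finding one reduces in polynomial time to a problem in PPAD.
\end{lemma}
\begin{proof}
Let $U$ be one plus the sum of all entries of all matrices. By linear programming, find $\sigma>0$ and a plan $\bP^\circ$ with $g_t(\bP^\circ)\ge b_t+\sigma$ for all $t\in[T]$. Choose an integer $\Lambda>1+(U+1)/(\alpha\sigma)$. Take $L$ from Lemma~\ref{lem:round} with $\rho=\alpha$, and choose $\xi$, the reciprocal of an integer, so that
\[
\zeta:=T\xi(2U+\Lambda)\le2^{-L}.
\]
All these numbers can be taken to have polynomial length.

At each point of the grid of mesh $\xi$ in $[0,\Lambda]^T$, run greedy with lexicographic tie-breaking and record the delivery vector. Interpolate these vectors linearly over the standard triangulation of the grid. This gives a map $\tilde g$ of the form
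\[
\tilde g(\lambda)=\sum_{j=0}^T\pi_jg^j,\qquad g^j\in D(\lambda^j),\qquad\|\lambda^j-\lambda\|_\infty\le\xi,
\]
where $\pi$ is a probability vector. It is computable in polynomial time and has Lipschitz constant at most $TU/\xi$. Let $\Phi(\lambda)_t$ be the point of $[0,\Lambda]$ nearest to $\lambda_t+\alpha b_t-\tilde g_t(\lambda)$. Take any $\lambda$ with $\|\Phi(\lambda)-\lambda\|_\infty\le\xi$, and write $\tilde g=\tilde g(\lambda)$. For each $t\in[T]$,
\begin{align}
\lambda_t>\xi&\ \Longrightarrow\ \tilde g_t\le\alpha b_t+\xi,\label{eq:down}\\
\lambda_t<\Lambda-\xi&\ \Longrightarrow\ \tilde g_t\ge\alpha b_t-\xi.\label{eq:up}
\end{align}

Fix a plan $\bP$. Apply the approximation guarantee at each $\lambda^j$, replace $\lambda^j$ by $\lambda$, and average. This gives
\[
\tilde g_0+\sum_{t=1}^T\lambda_t\tilde g_t\ \ge\ \alpha g_0(\bP)+\alpha\sum_{t=1}^T\lambda_tg_t(\bP)-T\xi U .
\]
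By \eqref{eq:down}, $\sum_t\lambda_t(\tilde g_t-\alpha b_t)\le T\xi(U+\Lambda)$. Therefore
\begin{equation}\label{eq:key}
\tilde g_0\ \ge\ \alpha g_0(\bP)+\alpha\sum_{t=1}^T\lambda_t\bigl(g_t(\bP)-b_t\bigr)-\zeta .
\end{equation}
Taking $\bP$ optimal in \eqref{eq:key} gives $\tilde g_0\ge\alpha b_0-\zeta$. Taking $\bP=\bP^\circ$ gives $\alpha\sigma\sum_t\lambda_t\le U+1$. Hence every $\lambda_t$ is below $\Lambda-\xi$, and \eqref{eq:up} applies. So $\tilde g_t\ge\alpha b_t-\zeta$ for all $t\ge0$.

Form the system \eqref{eq:system}, with $\rho=\alpha$, from the schedules used at $\lambda^0,\ldots,\lambda^T$. Its order inequalities hold at $\lambda$ up to error $T\xi U$. Thus $(\lambda,\pi)$ satisfies the whole system up to error $\zeta$. By Lemma~\ref{lem:round} it has an exact solution, which linear programming finds.
\end{proof}

We now describe the sessions used in the PPAD-hardness proofs. Fix $\theta\in(0,1)$. A \emph{switch} consists of two matrices $F,G$ and three \emph{head} entries $h_0,h_1,h_2$. Entries that are not specified are zero.

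The \emph{long switch}, for $m\ge3$, has heads $h_0=(m,1)$, $h_1=(m,m-1)$ and $h_2=(m,m)$, on which $F=1$. In addition,
\begin{align*}
F&=\theta^{2i}\quad\text{on } f_i:=(i,i),&&1\le i\le m-1,\\
G&=\theta^{2i+1}\quad\text{on } e_i:=(i,i+1),&&1\le i\le m-2 .
\end{align*}
The \emph{short switch} has heads $h_0=(1,1)$, $h_1=(2,1)$, $h_2=(3,1)$, and
\[
F=\begin{pmatrix}1&\theta^2&0&0\\1&\theta^4&0&0\\1&\theta^4&0&0\\0&0&0&0\end{pmatrix},\qquad
G=\begin{pmatrix}0&0&0&0\\0&0&0&0\\0&0&0&0\\\theta^3&\theta^3&0&0\end{pmatrix}.
\]
Let $R$ be a nonnegative matrix supported on the heads, with values $R_0,R_1,R_2$. Say that $h_0$ \emph{wins} if $R_0>\max(R_1,R_2)$, and that it \emph{loses} if $R_0<\max(R_1,R_2)$.

\begin{lemma}\label{lem:switch}
For either switch, let $p>0$, $q\ge0$ and $x=q/p$. Let $P$ be any greedy output for $pF+qG+R$.
\begin{enumerate}[label=(\alph*)]
\item If $h_0$ wins and $x<\theta$, then $\langle G,P\rangle=0$.
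\item If $h_0$ wins and $x>\theta$, then $\langle F,P\rangle\le1$.
\item If $h_0$ loses and $x<1/\theta$, then $\langle G,P\rangle=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Long switch.} Two entries conflict if they share a row or column. Among the named entries, conflicts occur between consecutive terms of
\[
h_0,\ f_1,\ e_1,\ f_2,\ \ldots,\ e_{m-2},\ f_{m-1},
\]
between any two heads, and between $h_1$ and each of $e_{m-2},f_{m-1}$. There are no others.

If $h_0$ wins, it is strictly heavier than everything it conflicts with. So it is in $P$, and $h_1,h_2,f_1$ are not. In case (a), each $f_i$ with $i\ge2$ is strictly heavier than its neighbors in the sequence. Hence all these $f_i$ are in $P$, and no $e_i$ is. In case (b), $e_i$ is strictly heavier than $f_{i+1}$. So if $f_i$ is not in $P$, then $e_i$ is in $P$ and $f_{i+1}$ is not. By induction no $f_i$ is in $P$, and $\langle F,P\rangle=1$.

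In case (c), every entry other than a head weighs less than $p$. The first accepted entry is therefore $h_1$ or $h_2$, and $h_0$ is not in $P$. For $i\le m-2$, the entry $f_i$ is strictly heavier than $e_i$. So if the predecessor of $f_i$ in the sequence is not in $P$, then $f_i$ is in $P$ and $e_i$ is not. By induction no $e_i$ is in $P$.

\emph{Short switch.} In case (a), $h_0$ is accepted first. Slot 2 then goes to document 2 or 3, because $p\theta^4>q\theta^3$. In case (c), $h_1$ or $h_2$ is accepted first. Slot 2 then goes to document 1, because $p\theta^2>q\theta^3$. In case (b), the first accepted entry is $h_0$, $(4,1)$ or $(4,2)$. If it is $h_0$, then $(4,2)$ follows, because $q\theta^3>p\theta^4$. So document 4 occupies one of the first two slots, and $\langle F,P\rangle\le1$.
\end{proof}

An instance of \textsc{Pure-Circuit} consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. The task is to give every node a value in $\{0,1,\bot\}$ so that all gates are satisfied.
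\begin{itemize}[leftmargin=*]
\item A NAND gate has two inputs and one output. The output must be $1$ if some input is $0$, and must be $0$ if both inputs are $1$.
\item A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
\end{itemize}
This problem is PPAD-complete \cite[Corollary 2.2]{DFHM}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1.} If $\bP^*$ solves \eqref{eq:lp}, then $X_k=P_k^*/m$ is feasible for \eqref{eq:first} and has value $\OPT/m$. Compute an optimal solution $X$ of \eqref{eq:first}, and optimal multipliers $\lambda\ge0$ for its $T$ covering constraints. By complementary slackness, $X_k$ is a probability distribution on the heaviest entries of $W_k(\lambda)$. Draw an entry from $X_k$ and use a valid order that starts with it. Greedy accepts this entry, and all its other entries make nonnegative contributions. The expected delivery of metric $t$ is therefore at least $\sum_k\langle A_{kt},X_k\rangle\ge b_t/m$, for every $t\ge0$.

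\medskip\noindent\textbf{Part 2.} Existence and membership in PPAD follow from Lemma~\ref{lem:exist} with $\alpha=1/2$. For hardness, note that $m\ge3$, and take a \textsc{Pure-Circuit} instance with $n$ nodes. Put
\begin{equation}\label{eq:commit}
b^+=m\theta^{2m+1},\qquad b^-=(1-\theta)\theta^4 .
\end{equation}
Since $\rho m>1$, we can fix a rational $\theta\in(0,1)$ with $\rho b^+>1$. Let $\kappa=\min\{\rho b^+-1,\ \rho b^-\}$ and $\delta=\kappa/(2n)$.

\emph{The instance.} Each node $v$ has one session and two constraints $v^+,v^-$, with commitments $b^+,b^-$. In session $v$, the matrices of $v^+$ and $v^-$ are the matrices $F$ and $G$ of the long switch. In every session, the reward matrix is the sum of the matrices of all the constraints $u^+$. The effective prices of $u^+$ and $u^-$ are then
\[
p_u=1+\lambda_{u^+}>0,\qquad q_u=\lambda_{u^-}.
\]
Write $x_u=q_u/p_u$. The remaining matrices of session $v$ are supported on the heads, so its weights have the form $p_vF+q_vG+R$. We specify $R$ below. The coefficients of $p_u$ and $q_u$ in $R$ are the matrices of $u^+$ and $u^-$ in that session.
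\begin{itemize}[leftmargin=*]
\item If $v$ is the output of a NAND gate with inputs $u,z$, set
\[
R_0=\delta(q_u+q_z),\qquad R_1=\delta(p_u+q_z),\qquad R_2=\delta(q_u+p_z).
\]
\item If $v$ is an output of a PURIFY gate with input $u$, set
\[
R_0=\delta\tau_vp_u,\qquad R_1=R_2=\delta q_u,
\]
where $\tau_v=1$ for one output and $\tau_v=(1+\theta)/2$ for the other.
\end{itemize}
The identity permutation has $\langle F,I\rangle>m\theta^{2m}$, and a permutation $P$ containing $e_1$ has $\langle G,P\rangle>\theta^4$. Mixing them with weights $\theta$ and $1-\theta$ in every session shows that the instance is strictly feasible.

\emph{Decoding.} Let $\lambda$ be $\rho$-good. Give node $v$ the value $0$ if $x_v\le\theta$, the value $1$ if $x_v\ge1/\theta$, and the value $\bot$ otherwise.

A permutation contains at most one head. So the sessions other than $v$ deliver at most $n\delta<\kappa$ in total to each of $v^+$ and $v^-$. If every greedy output in session $v$ had $\langle G,P\rangle=0$, then $v^-$ would receive less than $\rho b^-$. If every greedy output had $\langle F,P\rangle\le1$, then $v^+$ would receive less than $\rho b^+$. Neither is possible, so Lemma~\ref{lem:switch} gives
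\begin{equation}\label{eq:logic}
\begin{aligned}
h_0\text{ wins in session }v&\ \Longrightarrow\ x_v=\theta,\text{ so $v$ has value }0,\\
h_0\text{ loses in session }v&\ \Longrightarrow\ x_v\ge1/\theta,\text{ so $v$ has value }1 .
\end{aligned}
\end{equation}

For a NAND gate, $R_1-R_0=\delta p_u(1-x_u)$ and $R_2-R_0=\delta p_z(1-x_z)$. Hence $h_0$ loses if some input is $0$, and wins if both are $1$. By \eqref{eq:logic} the gate is satisfied.

For a PURIFY gate, \eqref{eq:logic} shows that an output $v$ has value $0$ if $x_u<\tau_v$, and value $1$ if $x_u>\tau_v$. The two thresholds are distinct, so at least one output lies in $\{0,1\}$. Both thresholds lie strictly between $\theta$ and $1/\theta$, so an input in $\{0,1\}$ is copied to both outputs. The decoded values therefore solve the circuit.

\medskip\noindent\textbf{Part 3.} For membership in NP, guess the schedules and solve \eqref{eq:system}.

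For hardness, take a 3SAT formula with distinct variables in each clause. Introduce one constraint for each variable $i$, with commitment $1$ and price $y_i\ge0$. The formula is satisfiable if and only if the following conditions can be met together:
\begin{itemize}[leftmargin=*]
\item for each variable, $1-y_i\ge0$;
\item for each variable, $-y_i\ge0$ or $y_i-1\ge0$;
\item for each clause, $\sum_{i\text{ positive}}y_i+\sum_{i\text{ negated}}(1-y_i)-1\ge0$.
\end{itemize}
Each condition has the form ``$\ell_1(y)\ge0$ or $\ell_2(y)\ge0$'', possibly with $\ell_1=\ell_2$. All coefficients and constant terms of the affine functions $\ell_1,\ell_2$ are at least $-1$.

For each condition, introduce one more constraint, with price $z$ and a rational commitment in $(1/\rho,2)$. Introduce also one session. With $K=4(1+\sum_iy_i)$, its only nonzero weights are
\[
W_{11}=z+K,\qquad W_{12}=z+K+\ell_1(y),\qquad W_{21}=z+K+\ell_2(y).
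\]
The constant terms form the reward matrix, and the coefficients of the prices form the constraint matrices. All of these matrices are nonnegative.

A permutation containing $(1,2)$ and $(2,1)$ maximizes every metric of the session at once. It delivers $2$ to the session's own constraint and at least $6$ to each variable constraint. Using such a permutation in every session is therefore strictly feasible and optimal. If the condition holds, some greedy run takes these two entries. So a satisfying assignment gives a $1$-good price vector.

If a condition fails, every greedy run in its session takes $(1,1)$. The constraint of that session then receives exactly $1$, which is less than $\rho$ times its commitment. So a $\rho$-good price vector gives a satisfying assignment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ref}]
At any prices, a session has weights $W$ with $sw'\le W\le(1+\eta)sw'$ for some vector $s\ge0$. Write $s_{(i)}$ and $w_{(i)}$ for the $i$th largest coordinates.

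\medskip\noindent\textbf{Part 1.} At the dual prices, an optimal plan mixes maximum-weight permutations of $W=sw'$. By an exchange argument, the entries of such a permutation can be listed so that $s$ and $w$ are both nonincreasing. Each is then a heaviest entry among those left free by its predecessors. So the permutation is a greedy output when ties are broken in its favor.

\medskip\noindent\textbf{Part 2.} Before the $i$th acceptance, only $i-1$ rows and $i-1$ columns are occupied. So the $i$th accepted entry weighs at least $s_{(i)}w_{(i)}$. By the rearrangement inequality, no permutation weighs more than $(1+\eta)\sum_is_{(i)}w_{(i)}$. Apply Lemma~\ref{lem:exist} with $\alpha=1/(1+\eta)$.

\medskip\noindent\textbf{Part 3.} Repeat the reduction in Part 2 of Theorem~\ref{thm:main} with the short switch. Replace \eqref{eq:commit} by $b^+=2\theta^5$ and $b^-=(1-\theta)\theta^4$, where $\theta\in(0,1)$ satisfies $\rho b^+>1$ and $\theta^{-4}\le1+\eta$. Define $\kappa$ as before, and put
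\[
\beta=\kappa/(4n),\qquad\delta=(1-\theta)\beta .
\]
Before forming the reward matrices, add $\beta$ to the eight entries in the first two columns of every constraint matrix of every session.

Every constraint matrix now has zero third and fourth columns, and satisfies
\[
A_{i2}\le A_{i1}\le\theta^{-4}A_{i2}\qquad\text{for all }i .
\]
For the matrices coming from $R$, this uses $1+\delta/\beta=2-\theta\le1/\theta$. The reward matrices are sums of these, so they satisfy the same inequalities. Hence the rows are nonincreasing, and the instance is $\eta$-close with $w=(1,1,0,0)'$.

A permutation containing $(2,1)$ and $(1,2)$ has $\langle F,P\rangle>2\theta^4$, and one containing $(4,2)$ has $\langle G,P\rangle>\theta^4$. Strict feasibility follows as before.

The added terms raise the eight weights in the first two columns equally, and the other weights are zero. So every valid order was already valid before the addition, and Lemma~\ref{lem:switch} still applies. Beyond what it receives from $F$ or $G$ in its own session, a constraint receives at most $n(2\beta+\delta)<\kappa$. Thus \eqref{eq:logic} holds, and the decoding is unchanged.

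Finally, suppose that only two columns are nonzero. Restricting $P_k^*$ to these columns and dividing by $2$ gives a matrix whose entries sum to $1$. So the proof of Part 1 of Theorem~\ref{thm:main} works with $2$ in place of $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
Fix a plan and a metric $t$. Let $Y$ be its total delivery, and let $Y_S$ be the part delivered in the sample. Bernstein's inequality remains valid for sampling without replacement \cite[Theorem 4]{Hoeffding}. By Assumptions 1 and 2, it gives
\begin{equation}\label{eq:conc}
|Y_S-\epsilon Y|<\epsilon^2\max\{Y,b_t\}
\end{equation}
except with probability $2e^{-\epsilon^3B/3}$.

The plan produced by lexicographic greedy depends on $\lambda$ only through the signs of at most $nm^4$ affine functions. There are therefore at most $(2nm^4+1)^T$ such plans. If $c$ is large enough, then with probability at least $1-\gamma$ the bound \eqref{eq:conc} holds for all metrics, for all these plans and for one optimal plan $\bP^*$. Assume that it does.

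For $\bP^*$ we have $Y\ge b_t$, so $Y_S>(1-\epsilon)\epsilon b_t$. Hence the sample instance is strictly feasible, and its optimum is at least $(1-\epsilon)\epsilon b_0$.

Now consider the lexicographic greedy plan at a vector $\hat\lambda$ that is $\rho$-good for the sample. By Assumption 3, it differs from the witness in at most $T$ sessions. Since $T\le\epsilon^2B$,
\[
Y_S\ge\rho(1-\epsilon)\epsilon b_t-T\ge\epsilon(\rho-2\epsilon)b_t .
\]
If $Y<b_t$, then \eqref{eq:conc} gives $Y\ge(\rho-3\epsilon)b_t$ and $Y_S\le2\epsilon b_t$. If $Y\ge b_t$, it gives $Y-Y_S\ge(1-2\epsilon)b_t$. In both cases the later sessions deliver $Y-Y_S\ge(\rho-5\epsilon)b_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Let $U_t$ be the sum of all entries of $A_{1t},\ldots,A_{nt}$. Put $H=m^2/\epsilon$ and $I=\{t\ge0:U_t<Hb_t\}$.

Solve \eqref{eq:first} with right-hand sides $U_t/m^2$. The uniform matrices $X_k$ are feasible and have value $U_0/m^2$. As in Part 1 of Theorem~\ref{thm:main}, we obtain $\lambda^0$ and $g^0\in D(\lambda^0)$ with $g^0_t\ge U_t/m^2$ for all $t\ge0$. Giving this vector probability $\epsilon$ delivers at least $b_t$ for every $t\notin I$. If $I$ is empty, use $\lambda^0$ alone.

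Otherwise we apply multiplicative weights, as in \cite{PST}, to the metrics in $I$. These satisfy $g_t(\bP)/b_t\le H$ for every plan. Given a positive probability vector $\mu$ on $I$, set $\lambda_t=M\mu_t/b_t$ for $t\in I\setminus\{0\}$, and set all other prices to zero. Here $M=b_0/\mu_0$ if $0\in I$, and $M=(U_0+1)/\epsilon$ otherwise. Comparing greedy at these prices with an optimal plan shows that its delivery vector $g$ satisfies
\[
\sum_{t\in I}\mu_t\,g_t/b_t\ \ge\ \tfrac12-\epsilon .
\]

Start with weight $1$ on each $t\in I$. In round $j$, let $\mu$ be proportional to the weights and obtain $\lambda^j,g^j$ as above. Then multiply weight $t$ by $1-\epsilon g^j_t/(Hb_t)$. After $r$ rounds, the total weight is at most $(T+1)\exp(-\epsilon r(\frac12-\epsilon)/H)$. Also $1-\epsilon u\ge\exp(-\epsilon u/(1-\epsilon))$ for $u\in[0,1]$. With $r=\lceil H\epsilon^{-2}\ln(T+1)\rceil$, it follows that
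\[
\frac1r\sum_{j=1}^r\frac{g_t^j}{b_t}\ \ge\ (1-\epsilon)\Bigl(\frac12-2\epsilon\Bigr)\qquad\text{for all }t\in I .
\]
Give each of $\lambda^1,\ldots,\lambda^r$ probability $(1-\epsilon)/r$. Since $(1-\epsilon)^2(\frac12-2\epsilon)\ge\frac12-3\epsilon$, the theorem follows.
\end{proof}

\end{document}
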